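# Which Regime Does Cross-Validation Select in Harmonic Synthetic Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic synthetic control (HSC) moves from matching in differences to matching in levels as a tuning parameter goes from zero to one, and it leaves the choice to rolling-origin cross-validation. We ask where the exact minimizer of that criterion lies in a long sample. We study first-order HSC with constant extrapolation, fixed numbers of donors and one-step folds, and Gaussian random-walk-plus-noise outcomes. When trends are shared, so that some synthetic control is cointegrated with the treated unit, the selected bandwidth is bounded in probability and has a power tail with exponent exactly $3/16$. Level matching is then selected with probability at most $T^{-3/16+o(1)}$, where $T$ is the number of pre-treatment periods. When the trend covariance is nonsingular, the long-run optimal weights use at least two donors, and there are at least two folds, the selected bandwidth is at least of order $T$ with nonvanishing probability. On that event the weights are spurious. With exchangeable donors, the limiting probability exceeds $1/8$ for ten folds and equals one for two or three folds. A comparison of the two endpoints removes both failures.

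## 1. Introduction

A synthetic control is useful when its fit to the treated unit reflects structure that lasts beyond the fitting window. With trending outcomes, this depends on where the trends come from. Matching in levels exploits trends that the treated unit shares with its donors, but it fits idiosyncratic trends spuriously (Phillips, 1986; Ferman and Pinto, 2021; Masini and Medeiros, 2022).

Liu and Xu (2026) propose harmonic synthetic control (HSC) for researchers who do not know which case they face. A parameter $\rho\in[0,1]$ connects matching in differences ($\rho=0$) to matching in levels with an intercept ($\rho=1$). It is chosen by predicting the last $L$ pre-treatment outcomes, with $L=10$ in their illustration. The hope is that cross-validation goes to the level end when trends are shared and stays away otherwise. They support this with simulations and with an error decomposition at fixed $\rho$.

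This paper asks where the minimizer $\hat\rho$ lies as the pre-treatment length $T$ grows. We consider first-order HSC with constant extrapolation and one-step validation, in a Gaussian random-walk-plus-noise panel with a fixed number of donors. The natural scale is the bandwidth $b$ defined by $\rho/(1-\rho)=b(b-1)$. The level end of the family consists of bandwidths of order $T$ or larger.

With fixed $L$, the answer reverses the intended behavior. Under shared trends, the probability of selecting the level end tends to zero. Under idiosyncratic trends it does not, provided $L\ge2$ and the long-run optimal weights use at least two donors.

Both effects arise because the validation error oscillates as a function of $\log b$. Under shared trends, level matching wins only if a Gaussian power series keeps nearly one sign over all smaller scales. This gives $\hat b$ a tail exponent of $3/16$, whatever the number of donors, the loadings, the noise covariance and the ridge penalty. Under idiosyncratic trends, a typical bandwidth of order $T$ predicts very badly. However, the average validation error crosses zero at isolated bandwidths, and each crossing creates a narrow well in the criterion. At some of these wells, spurious weights fit the validation window better than the long-run optimal weights do.

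The closest earlier results concern likelihood estimation of a moving-average root (Sargan and Bhargava, 1983; Anderson and Takemura, 1986; Shephard and Harvey, 1990). There the boundary is selected with nonvanishing probability when it is correct, and with vanishing probability when a random walk of fixed variance is present. We find the opposite pattern for the level end of HSC. It is also well known that cross-validation with a small validation share can fail to select the smallest correct model from a finite list (Shao, 1993; Lei, 2020), and that its criterion can have several local minima (Hall and Marron, 1991). Here the probability of selecting the level model goes all the way to zero. In the other regime, the selector enters a region where typical losses diverge. Recent work on time splits for synthetic controls concerns inference with weights fitted on the training block (Spruk, 2026). We know of no earlier distribution theory for the HSC selector.

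The constant $3/16$ comes from the theory of random polynomials. Dembo, Poonen, Shao and Zeitouni (2002) showed that the relevant persistence exponent exists. Poplavskyi and Schehr (2018) and FitzGerald, Tribe and Zaboronski (2022) obtained its value. We use their result and show that it governs HSC selection, with simplex-constrained weights re-estimated at every fold and every $\rho$.

Section 2 sets up the problem. Sections 3 and 4 treat shared and idiosyncratic trends. Section 5 discusses finite grids and a repair, and Section 6 concludes. All proofs are in Appendix A.

## 2. The Selection Problem

### 2.1 Setup and notation

Let $Y_{1t}$ be the treated unit's untreated outcome and $X_t\in\mathbb R^N$ the donor outcomes, with $N$ fixed. Put $G_t=Y_{1t}\mathbf 1-X_t$, so that weights $\omega$ in the simplex $\Delta$ leave the residual $r_t=\omega'G_t$. We assume throughout that
$$
J_t:=G_t-G_{t-1}=\eta_t+\varepsilon_t-\varepsilon_{t-1},\qquad \eta_t\sim N(0,\Omega),\quad \varepsilon_t\sim N(0,\Gamma),\quad \Gamma\succ0,
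$$
with all shocks independent over $t\in\mathbb Z$. This covers arbitrary unit and time effects, random-walk factors, idiosyncratic random walks and white noise. Given the loadings, it includes the designs in Section 2.4 and Appendix B of Liu and Xu (2026).

Let $D$ be the first-difference matrix. On the training window $1,\dots,n$, first-order HSC chooses $\hat\omega_n\in\Delta$ to minimize $r'W_\rho r+\zeta_n^2n|\omega|^2$, where
$$
S_\rho=\Big(I+\frac{\rho}{1-\rho}D'D\Big)^{-1},\qquad W_\rho=\frac{I-S_\rho}{\rho}.
$$
Both matrices extend continuously to $\rho\in\{0,1\}$. With constant extrapolation, the one-step error is $e_n=r_{n+1}-(S_\rho r)_n$, evaluated at $\hat\omega_n$. Up to a factor $1/L$, the criterion is
$$
\mathrm{CV}=\sum_{n=T-L}^{T-1}e_n^2 .
$$
Until Section 5, $\hat\rho$ is any minimizer over $[0,1]$. We write $\hat\omega$ for the weights refitted on all $T$ periods at $\hat\rho$.

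For scalar random variables, $X\prec Y$ means that $P(|X|>T^aY)\le T^{-r}$ for all $a,r>0$ and all large $T$. The ridge parameter may depend on pre-treatment data. We assume $\max_{T/2\le n\le T}|\zeta_n^2-\zeta^2|\prec T^{-1/2}$ for a constant $\zeta\ge0$. Any fixed ridge satisfies this. So does the default of Liu and Xu in the designs just cited, for a fixed post-treatment length.

### 2.2 Bandwidths and regimes

Define $b\in[1,\infty]$, $\delta$ and $\theta$ by
$$
\frac{\rho}{1-\rho}=b(b-1),\qquad \delta=\frac1b,\qquad \theta=1-\delta .
$$
We use these parameters interchangeably. Differences correspond to $\theta=0$ and levels to $\theta=1$. For a positive definite matrix $A$, let $w(A)$ minimize $\omega'A\omega$ over $\Delta$.

Given the pre-treatment data, the counterfactual error $j$ periods after treatment has variance at least $j\,\hat\omega'\Omega\hat\omega$. The quadratic form $\Omega$ therefore measures the long-run quality of the weights.

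**Definition 1 (Regimes).** Trends are *shared* if $\Omega\omega=0$ for some $\omega\in\Delta$. They are *idiosyncratic* if $\Omega$ is positive definite. In that case $\omega_\circ=w(\Omega)$ denotes the long-run optimal weights.

### 2.3 The criterion as a random function

Put $c_\theta=\theta+\delta^2\in[3/4,1]$. For $1\le k<n$, let
$$
\mu_k=4\sin^2\frac{\pi k}{2n},\qquad z_k=\sqrt{\frac2n}\sum_{i=1}^{n-1}\sin\Big(\frac{\pi ki}{n}\Big)J_{i+1}.
$$

**Proposition 1 (Representation).** The $z_k$ are independent $N(0,\Omega+\mu_k\Gamma)$ vectors. For $n>N$, almost surely $\hat\omega_n(\theta)=w(B_n(\theta))$ and $e_n(\theta)=\hat\omega_n(\theta)'U_n(\theta)$, where
$$
B_n(\theta)=\frac1n\sum_{k=1}^{n-1}\frac{z_kz_k'}{\delta^2+\theta\mu_k}+\frac{\zeta_n^2}{c_\theta}I,\qquad
U_n(\theta)=\sum_{j=0}^{n-1}k_{n,j}J_{n+1-j},\qquad
k_{n,j}=\frac{\theta^j-\theta^{2n-j}}{1-\theta^{2n}}.
$$
At $\theta=1$, $k_{n,j}=1-j/n$.

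This is a finite-sample form of the familiar link between exponential smoothing and the random-walk-plus-noise model (Muth, 1960). For $\theta<1$, the infinite-sample counterparts are
$$
B(\theta)=\frac{\Omega}{1-\theta^2}+H(\theta),\qquad H(\theta)=\frac{2\Gamma}{1+\theta}+\frac{\zeta^2}{c_\theta}I,\qquad \omega(\theta)=w(B(\theta)),
$$
$$
f_t(\theta)=\omega(\theta)'\sum_{j\ge0}\theta^jJ_{t-j},\qquad \mathcal C(\theta)=\sum_{t=T-L+1}^{T}f_t(\theta)^2 .
$$
For fixed $L$, the function $\mathcal C$ is random and its law does not depend on $T$.

## 3. Shared Trends

**Proposition 2 (Tail of the selected bandwidth).** Suppose trends are shared. Let $L=L_T$ and $x=x_T$ satisfy $x/L\to\infty$ and $Lx\le T^{1-a}$ for some $a>0$. Then
$$
P(\hat b>x)\le (L/x)^{3/16+o(1)} .
$$
If $L$ is fixed, the exponent is exact:
$$
P(\hat b>x)=x^{-3/16+o(1)} .
$$

The idea of the proof is that $\mathrm{CV}(\theta)-\mathrm{CV}(1)$ is, to first order, a product of two independent factors. One is the sum of the validation noise. The other is $2\delta$ times a power series in $\theta$ with independent Gaussian coefficients. Wherever their signs differ, a finite bandwidth beats level matching.

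The loss is not confined to the tuning parameter.

**Corollary 1 (Loss of cointegration).** Suppose trends are shared and $L$ is fixed.

(i) $\hat b=O_p(1)$, and $P(\hat b>cT)\le T^{-3/16+o(1)}$ for every $c>0$. The same bound holds for $P(\hat\rho=1)$.

(ii) Suppose $\Omega\omega(\theta)\neq0$ for all $\theta<1$. Then $\hat\omega'\Omega\hat\omega$ is bounded away from zero in probability, whereas the level weights satisfy $\hat\omega_T(1)'\Omega\hat\omega_T(1)\prec T^{-2}$.

(iii) If the noise is independent across units with a common variance, the condition in (ii) holds whenever $\Omega\mathbf 1\ne0$.

In the setting of (iii), tuned HSC fails to recover cointegration unless the simple average of the donors already provides it. Its error variance then grows linearly with the horizon.

These effects are hard to see in simulations. A bandwidth of $10$ already corresponds to $\rho\approx0.989$, and $200^{-3/16}\approx0.37$. A concentration of $\hat\rho$ near one, as Liu and Xu report, is compatible with Proposition 2.

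## 4. Idiosyncratic Trends

Fix $L\ge2$. Let $\tilde z_1,\dots,\tilde z_{L-1}$ be the sine coefficients of the increments $J_{T-L+2},\dots,J_T$ inside the validation window, and let $\tilde\mu_k=4\sin^2(\pi k/2L)$. Define
$$
V_\theta(\omega)=\sum_{k=1}^{L-1}\frac{(\omega'\tilde z_k)^2}{\delta^2+\theta\tilde\mu_k},\qquad
p_L=P\big\{V_\theta(\omega(\theta))\ge V_1(\omega_\circ)\text{ for all }\theta<1\big\}.
$$
Here $V_1(\omega)$ is the sum of squares of $\omega'G_t$ about its own mean over the validation window. The number $p_L$ does not depend on $T$.

**Proposition 3 (Selection of spurious weights).** Suppose trends are idiosyncratic, $\omega_\circ$ has at least two positive coordinates, and $L\ge2$ is fixed. Then:

(i) $\displaystyle\lim_{K\to\infty}\limsup_{T\to\infty}P(K\le\hat b\le T/K)=0$.

(ii) $\displaystyle\lim_{K\to\infty}\liminf_{T\to\infty}P(\hat b>T/K)\ge p_L$.

(iii) $\displaystyle\lim_{K\to\infty}\limsup_{T\to\infty}P(\hat b\ge K,\ |\hat\omega-\omega_\circ|\le1/K)=0$.

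By contrast, every deterministic bandwidth with $b\to\infty$ and $b/T\to0$ gives weights that converge in probability to $\omega_\circ$.

**Proposition 4 (Size of the effect).** If trends are idiosyncratic, then $p_L>0$ for every $L\ge2$. If in addition $\Omega$ and $\Gamma$ are invariant under permutations of the donors, then $p_2=p_3=1$ and $p_{10}>1/8$.

Cross-validation thus skips the whole intermediate range in which the weights are consistent for $\omega_\circ$. It selects either a bounded bandwidth or the level end, and at the level end the weights stay away from $\omega_\circ$.

Corollary 1 and Propositions 3 and 4 together give the reversal. Under their assumptions and for small $c>0$, the event $\{\hat b>cT\}$ has vanishing probability with shared trends and nonvanishing probability with idiosyncratic trends.

## 5. Implications for Tuning

In practice the criterion is minimized over a grid. Liu and Xu use 21 points in their examples and suggest a logarithmic grid when the criterion changes quickly near $\rho=1$. The two failures require different degrees of refinement.

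**Proposition 5 (Grids).** Fix $L\ge2$ and minimize $\mathrm{CV}$ over a finite grid containing both endpoints.

(i) Suppose trends are shared, the grids are nested in $T$, and their finite bandwidths form an unbounded set. Then $P(\hat\rho=1)\to0$.

(ii) Proposition 3 remains true if, for every $K$, the mesh in $\log b$ on $[T/K,KT]$ is $o(T^{-1/2})$.

(iii) If trends are idiosyncratic and the grid is fixed, then $P(\hat\rho=1)\to0$.

A coarse grid therefore protects against spurious matching, and more accurate optimization removes the protection. One can keep the optimization and decide about the level endpoint separately.

**Proposition 6 (Endpoint screening).** Fix $L\ge2$. Select $\theta=1$ if $\mathrm{CV}(1)\le\sqrt T\,\mathrm{CV}(0)$, and otherwise minimize $\mathrm{CV}$ over $b\le\sqrt T$. Call the result $\tilde\theta$. If trends are shared, $P(\tilde\theta=1)\to1$. If they are idiosyncratic, $P(\tilde\theta=1)\to0$ and $\hat\omega_T(\tilde\theta)-\omega(\tilde\theta)\to0$ in probability.

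The screen is an out-of-sample relative of variance-ratio tests for cointegration (Breitung, 2002). It uses two numbers that HSC already computes. The guarantee is for fixed $\Omega$ and is not uniform as idiosyncratic trends become small.

## 6. Conclusion

The HSC family contains a suitable member for each regime, but exact cross-validation with a fixed number of folds does not reliably find it. In the model studied here, over-filtering and spurious matching both return through the selection step.

We have not treated second-order penalties, estimated ARIMA forecasters, multi-step validation or non-Gaussian shocks. For growing $L$, and for the event $\hat\rho=1$ itself, we prove only upper bounds.

## Appendix A. Proofs

Constants $c,C>0$ may change from line to line and never depend on $T$ or $\theta$. Training lengths satisfy $T/2\le n\le T$.

### A.1 Proof of Proposition 1 and basic facts

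The eigenvectors of $DD'$ are the sine vectors, with eigenvalues $\mu_k$. The stacked increments have covariance $I\otimes\Omega+DD'\otimes\Gamma$, which gives the law of the $z_k$.

Let $M=\delta^2I+\theta DD'$, the tridiagonal matrix with rows $(-\theta,1+\theta^2,-\theta)$. Since $\rho=\theta/c_\theta$ and $1-\rho=\delta^2/c_\theta$,
$$
W_\rho=c_\theta D'M^{-1}D,\qquad I-S_\rho=\theta D'M^{-1}D .
$$
The first identity gives $B_n$. The second gives $r_n-(S_\rho r)_n=\theta(M^{-1}Dr)_{n-1}$. The sequence $k_{n,j}$ solves the homogeneous recurrence of $M$, with $k_{n,0}=1$ and $k_{n,n}=0$. Hence the last row of $\theta M^{-1}$ is $(k_{n,n-1},\dots,k_{n,1})$, which gives $U_n$. ∎

**Kernel and updating formulas.** The sequence $k_{n,j}$ is nonincreasing and convex in $j$, and
$$
k_{n,j}\le\theta^j,\qquad 1-k_{n,1}\le\delta+1/n,\qquad U_{n+1}=J_{n+2}+k_{n+1,1}U_n. \tag{A1}
$$
Write $B_n^0$ for $B_n$ without its ridge term. Taking the Schur complement of the leading block of $M$ gives
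$$
(n+1)B^0_{n+1}=nB_n^0+U_nU_n'/\nu_n,\qquad \nu_n=1+\theta^2-\theta k_{n,1}\ge1. \tag{A2}
$$
Comparing monotone sums with integrals gives
$$
0\le\frac1{1-\theta^2}-\frac1n\sum_k\frac1{\delta^2+\theta\mu_k}\le\frac{b^2}n,\qquad
\frac1n\sum_k\frac{\mu_k}{\delta^2+\theta\mu_k}=\frac2{1+\theta}+O\Big(\frac1n\Big), \tag{A3}
$$
the first for $\theta<1$. Also $\sum_k\mu_k^{-1}\le n^2$. Termwise comparison gives
$$
B_n(\theta)\succeq B_n(\theta_0)/2\qquad(1/2\le\theta_0\le\theta\le1). \tag{A4}
$$

**Stability of the weights.** Let $\omega\in\Delta$ and $d=w(A)-\omega$. As in the minimizer-gap lemma of Liu and Xu (2026), first-order conditions give
$$
d'Ad\le-d'A\omega,\qquad\text{and}\qquad d'Ad\le-d'(A-A_0)\omega\ \text{ if }\omega=w(A_0). \tag{A5}
$$
In particular, $|w(A)-w(A_0)|\le\|A-A_0\|/\lambda_{\min}(A)$.

**Uniform Gaussian bounds.** A polynomial $X$ of degree at most two in Gaussian variables satisfies $\|X\|_p\le C_p\|X\|_2$, so $X\prec\|X\|_2$. The finite-sample quantities below have coefficients whose Lipschitz constants in $\theta$ are polynomial in $T$. The same holds for the infinite-sample quantities on $b\le T$. A union bound over a polynomial net therefore makes these estimates simultaneous in $\theta$ and $n$.

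We also use the following bound on a *block* $b_1\le b\le2b_1$. It follows by integrating the derivative:
$$
\|X(\theta)\|_2+\|\delta\,\partial_\theta X(\theta)\|_2\le\sigma\ \text{ on the block}\quad\Longrightarrow\quad\big\|\sup\nolimits_{\rm block}|X|\big\|_p\le C_p\sigma. \tag{A6}
$$

**Persistence.** Let $\mathcal K(\theta)$ be a power series with i.i.d. nondegenerate centered Gaussian coefficients. FitzGerald, Tribe and Zaboronski (2022, Sections 1 and 3.1) prove that it has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to a positive constant times $\epsilon^{3/8}$ as $\epsilon\downarrow0$. The process $\sqrt{1-\theta^2}\,\mathcal K(\theta)$ is stationary in $\log\frac{1+\theta}{1-\theta}=\log(2b-1)$, with correlation $\operatorname{sech}(\cdot/2)$. Hence, uniformly in $b_1\ge1$ as $b_2/b_1\to\infty$,
$$
P(\mathcal K>0\text{ on }b_1\le b\le b_2)=(b_2/b_1)^{-3/16+o(1)}. \tag{A7}
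$$

For a standard Gaussian sequence $Z$, a shift $h\in\ell^2$ and $\epsilon\in(0,1)$, the Cameron–Martin formula and Hölder's inequality give
$$
P(Z+h\in E)\le P(Z\in E)^{1-\epsilon}\exp\{|h|^2/(2\epsilon)\}. \tag{A8}
$$
This way of moving a barrier is standard in persistence problems; see Aurzada and Dereich (2013).

### A.2 Proofs for Section 3

Trends are shared throughout this subsection.

**Lemma A1 (Population weights).** There are $\omega_*\in\Delta$ with $\Omega\omega_*=0$ and a Lipschitz function $v$ on $[0,1]$ such that $\omega(\theta)=\omega_*+\delta v(\theta)$. Moreover,
$$
-d'H(1)\omega_*\le d'\Omega v(1)/2\qquad\text{for all }d\in\Delta-\omega_*. \tag{A9}
$$

*Proof.* For each support, the solution of the first-order equations is rational in $\theta$. It is optimal on a set defined by finitely many rational inequalities. Thus the continuous function $\omega(\theta)$ consists of finitely many rational pieces. Each piece is bounded, so it extends analytically to the endpoints of its interval. This gives $\omega_*=\omega(1-)$ and $v$.

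Comparison with a weight in the kernel of $\Omega$ gives $\omega(\theta)'\Omega\omega(\theta)=O(\delta)$, so $\Omega\omega_*=0$. Finally, $B(\theta)\omega(\theta)\to\Omega v(1)/2+H(1)\omega_*$, and (A9) is the limit of the first-order condition. ∎

Put $u_t=\omega_*'\varepsilon_t$, $\chi_t=(\eta_t,\varepsilon_t)$ and $\phi(\theta)=(\theta v(\theta),-\omega(\theta))$. Substitution gives
$$
f_t(\theta)=u_t+\delta g_t(\theta),\qquad g_t(\theta)=v(\theta)'(\eta_t+\varepsilon_t)+\phi(\theta)'\sum_{j\ge0}\theta^j\chi_{t-1-j}. \tag{A10}
$$
Both $g_t$ and $\delta\partial_\theta g_t$ have $L^2$ norm at most $C\sqrt b$. Set $f_t(1)=u_t$, which also defines $\mathcal C(1)$.

**Lemma A2 (Uniform approximation).** Simultaneously over $\theta\in[0,1]$ and $n$, we have $e_n(\theta)-f_{n+1}(\theta)\prec T^{-1/2}$. Consequently, $\sup_\theta|\mathrm{CV}-\mathcal C|\prec LT^{-1/2}$ for $L\le T/2$.

*Proof.* Fix a small $a_0>0$ and let $b_0=T^{1-a_0}$. Write $\|y\|_A^2=y'Ay$.

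*Step 1: $b\le b_0$.* Let $\sigma_k^2(y)=y'(\Omega+\mu_k\Gamma)y/(\delta^2+\theta\mu_k)$. Then
$$
\operatorname{Var}(y'B_n^0\tilde y)\le2n^{-2}\sum_k\sigma_k^2(y)\sigma_k^2(\tilde y).
$$
If $\|y\|_B=1$, then $y'\Omega y\le2/b$ and $|y|\le C$. Hence $\max_k\sigma_k^2(y)\le Cb$, and $\sum_k\sigma_k^2(y)\le Cn$ by (A3). Lemma A1 gives $\max_k\sigma_k^2(\omega(\theta))\le C$ and $|y'\Omega\omega(\theta)|\le Cb^{-3/2}$. Using (A3) for the means, we obtain
$$
\|B^{-1/2}(B_n-B)B^{-1/2}\|\prec\sqrt{b/T},\qquad |B^{-1/2}(B_n-B)\omega(\theta)|\prec T^{-1/2}.
$$
Thus $B_n\succeq B/2$ outside an event of superpolynomially small probability, and (A5) gives
$$
\|\hat\omega_n(\theta)-\omega(\theta)\|_B\prec T^{-1/2}. \tag{A11}
$$
The vector $\sum_j\theta^jJ_{n+1-j}$ has covariance at most $B$. Its distance from $U_n$ is $\prec T^{-1}$, because $\theta^n\le\exp(-T^{a_0}/2)$. The claim follows in this range.

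*Step 2: $b\ge b_0$.* Let $B_0$ be $B$ at bandwidth $b_0$. By (A4) and Step 1, we may assume $B_n\succeq B_0/4$. For $\|y\|_{B_0}=1$, the variable $y'B_n^0\omega_*$ has mean $y'\Gamma\omega_*+O(1/b_0)$. Its variance is at most
$$
Cn^{-2}\sum_k(y'\Omega y/\mu_k+1)\le C/b_0 .
$$
So $|B_0^{-1/2}(B_n-H(1))\omega_*|\prec b_0^{-1/2}$. Let $d=\hat\omega_n-\omega_*$. Since $|d'\Omega v(1)|\le Cb_0^{-1/2}\|d\|_{B_0}$, (A5) and (A9) yield
$$
\|d\|_{B_0}\prec b_0^{-1/2}. \tag{A12}
$$
Now $\operatorname{Var}(U_n)\preceq T\Omega+2\Gamma\preceq CT^{a_0}B_0$, so $d'U_n\prec T^{a_0-1/2}$. Also
$$
\omega_*'U_n-u_{n+1}=-\sum_{j=1}^n(k_{n,j-1}-k_{n,j})u_{n+1-j},
$$
which has variance at most $C/b_0$ by (A1) and convexity. Finally, summing (A6) over blocks gives $\sup_{b\ge b_0}|\delta g_t|\prec b_0^{-1/2}$.

Since $a_0$ is arbitrary, the first assertion follows. The second follows because $\sup_\theta|f_t|\prec1$, again by (A6). ∎

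**Proof of Proposition 2.** Put $y=x/L$. Since $LT^{-1/2}\le y^{-1/2}T^{-a/2}$, Lemma A2 shows that outside an event of probability at most $1/T$,
$$
\sup_\theta|\mathrm{CV}-\mathcal C|\le y^{-1/2}T^{-a/4}. \tag{A13}
$$
Relabel the validation dates as $1,\dots,L$, and define
$$
s=\sum_{t=1}^Lu_t,\qquad \mathcal K(\theta)=\phi(1)'\sum_{i\ge0}\theta^i\chi_{-i}.
$$
These are independent. The coefficients of $\mathcal K$ are nondegenerate because $\Gamma$ is positive definite.

*Step 1: Expansion of the criterion.* By (A10),
$$
\mathcal C(\theta)-\mathcal C(1)=2\delta s\,\mathcal K(\theta)+R(\theta),\qquad R=2\delta\sum_tu_t(g_t-\mathcal K)+\delta^2\sum_tg_t^2 .
$$
Let $b\ge L$. The part of $g_t-\mathcal K$ dated $1,\dots,t$ has $L^2$ norm at most $C\sqrt L$. The remaining part is $(\theta^{t-1}\phi(\theta)-\phi(1))'\sum_i\theta^i\chi_{-i}$, with norm at most $CL\delta\sqrt b\le C\sqrt L$.

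After removing the terms $u_tv'(\eta_t+\varepsilon_t)$, the products $u_t(g_t-\mathcal K)$ are martingale differences. Their full sum therefore has norm at most $CL$, and $\|R\|_2\le CL/b$. Applying $\delta\partial_\theta$ preserves each of these bounds.

Fix a small $\epsilon>0$. By (A6) and Markov's inequality, outside an event of probability $O(1/y)$,
$$
|R|\le y^\epsilon L/b\ \text{ for }L\le b\le x,\qquad \sup_{b\ge x}|\mathcal C(\theta)-\mathcal C(1)|\le y^{\epsilon-1/2}. \tag{A14}
$$
The first bound uses $O(\log y)$ blocks. The second sums the block bounds $C_p\sqrt{L/b}$.

*Step 2: Upper bound.* Suppose (A13) and (A14) hold and $\hat b>x$. Then $\mathcal C(\theta)\ge\mathcal C(1)-2y^{\epsilon-1/2}$ for all $\theta$. Hence
$$
\frac{s}{\sqrt L}\,\frac{\mathcal K(\theta)}{\sqrt b}\ge-y^\epsilon\Big(\sqrt{L/b}+\sqrt{b/x}\Big),\qquad L\le b\le x.
$$
With $S=\min(1,|s|/\sqrt L)$, this implies
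$$
\operatorname{sign}(s)\,\mathcal K(\theta)\ge-2y^{-\epsilon}\sqrt b\qquad\text{for }Ly^{4\epsilon}S^{-2}\le b\le xy^{-4\epsilon}S^2. \tag{A15}
$$

Condition on $s$. Add $h_i=Cy^{-\epsilon}i^{-1/2}$ to the $i$th coefficient of $\operatorname{sign}(s)\mathcal K$ for $L\le i\le2x$. For large $C$, the terms with $b\le i\le2b$ alone raise the series by more than $2y^{-\epsilon}\sqrt b$. Also $|h|^2=O(y^{-2\epsilon}\log y)$. By (A7) and (A8), the conditional probability of (A15) is at most
$$
C_\epsilon\,(y^{1-8\epsilon}S^4)^{-(1-\epsilon)(3/16-\epsilon)} .
$$
This bound is trivially valid when the interval in (A15) is empty.

The law of $s/\sqrt L$ is a fixed nondegenerate normal law, so $ES^{-3/4}<\infty$. Taking expectations and letting $\epsilon\downarrow0$ proves the upper bound.

*Step 3: A sufficient event for fixed $L$.* Let $\mathcal P(\theta)=\phi(\theta)'\sum_{i\ge0}\theta^i\chi_{-i}$. For a large constant $M_0$, consider the event that $u_t\ge1$ and $|\chi_t|\le M_0$ for $1\le t\le L$. It has positive probability and is independent of $\mathcal P$. On it, $g_t-\theta^{t-1}\mathcal P$ is bounded. So for some constant $M_1>0$,
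$$
\mathcal C(\theta)-\mathcal C(1)\ge2\delta(\mathcal P(\theta)-M_1)\qquad\text{whenever }\mathcal P(\theta)\ge0 .
$$
Suppose also that
$$
\mathcal P(\theta)\ge M_1+bx^{-1/2}\qquad(1\le b\le x). \tag{A16}
$$
Then (A13) gives $\mathrm{CV}(\theta)>\mathrm{CV}(1)$ on this range, so $\hat b>x$. It remains to show that (A16) has probability at least $x^{-3/16+o(1)}$.

*Step 4: Lower bound.* Let $\ell=\lceil(\log x)^{2/3}\rceil$, and consider three events:

- $E_1$: $|\chi_{-i}|\le1/\ell$ for $0\le i<\ell$.
- $E_2$: $\phi(1)'\sum_{i\ge0}\theta^i\chi_{-\ell-i}>0$ for $1\le b\le x$.
- $E_3$: $|\sum_{i=\ell}^k\chi_{-i}|\le(k+1)\sqrt\ell$ for all $k\ge\ell$.

The event $E_1$ is independent of the other two and has probability at least $e^{-C\ell\log\ell}=x^{-o(1)}$. By (A7), $P(E_2)=x^{-3/16+o(1)}$. A Gaussian union bound gives $P(E_3^c)\le Ce^{-c\ell^2}=o(1/x)$. The intersection therefore has probability at least $x^{-3/16+o(1)}$.

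On $E_3$, summation by parts gives $\delta|\sum_{i\ge\ell}\theta^i\chi_{-i}|\le\sqrt\ell$. Since $|\phi(\theta)-\phi(1)|\le C\delta$, the three events imply $\mathcal P\ge-C_1\sqrt\ell$ on $1\le b\le x$.

Now replace $\varepsilon_{-i}$ by $\varepsilon_{-i}-h_i\mathbf 1$, where
$$
h_i=(M_1+C_1\sqrt\ell)\,1\{i=0\}+2x^{-1/2}\,1\{i<x\}.
$$
Because the weights sum to one, $\mathcal P$ increases by exactly $\sum_ih_i\theta^i$. For $b\le x$ we have $\sum_{i<x}\theta^i\ge b/2$, so (A16) holds after the shift. The squared Cameron–Martin norm of the shift is $O(\ell)=o(\log x)$. Applying (A8) and letting $\epsilon\downarrow0$ completes the proof. ∎

**Proof of Corollary 1.** For (i), apply Proposition 2 with $x\to\infty$ arbitrarily slowly. Then apply it with $x=T^{1-a}/L$ for arbitrarily small $a$.

For (ii), part (i) and (A11) give $\hat\omega=\omega(\hat\theta)+o_p(1)$. The function $\omega(\theta)'\Omega\omega(\theta)$ has a positive minimum on each compact subset of $[0,1)$, which proves the first claim. At $\theta=1$, (A12) gives $d'\Omega d\le2\|d\|_{B_0}^2/b_0\prec b_0^{-2}$, and $a_0$ is arbitrary.

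For (iii), $\Gamma=\sigma^2(I+\mathbf 1\mathbf 1')$. If $\Omega\omega(\theta)=0$, the first-order condition gives $\omega(\theta)=w(H(\theta))=\mathbf 1/N$. Hence $\Omega\mathbf 1=0$. ∎

### A.3 Proofs for Section 4

In this subsection trends are idiosyncratic, $L\ge2$ is fixed, and $n_0=T-L$. Since $\delta B(\theta)=\Omega/2+O(\delta)$, (A5) gives $\omega(\theta)=\omega_\circ+O(\delta)$.

The matrix of the map $(f_t)\mapsto(f_t-\theta f_{t-1})$, multiplied by its transpose, is $\delta^2I+\theta DD'$. Therefore $V_\theta(\omega)$ is the least value of $\sum_tf_t^2$ over sequences on the validation window that satisfy $f_t-\theta f_{t-1}=\omega'J_t$. In particular,
$$
\mathcal C(\theta)\ge V_\theta(\omega(\theta)). \tag{A17}
$$

Let $\bar e(\theta)$ be the average of the $L$ validation errors. Write $o_K$ for a quantity such that $\lim_K\limsup_TP(|o_K|>\epsilon)=0$ for every $\epsilon>0$.

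**Lemma A3 (The criterion at large bandwidths).** For $n_0\le n\le T$:

(i) $\sup_{b\le T/K}|\hat\omega_n(\theta)-\omega(\theta)|=o_K$. For fixed $K$, $\sup_{b\le K}|\mathrm{CV}-\mathcal C|=o_p(1)$.

(ii) $\sup_\theta|\hat\omega_n(\theta)-\hat\omega_{n_0}(\theta)|=o_p(1)$.

(iii) $\sup_{b\ge K}|\mathrm{CV}(\theta)-L\bar e(\theta)^2-V_1(\hat\omega_{n_0}(\theta))|=o_K$.

*Proof.* *Step 1: A weighted average bound.* Let $(\xi_k)$ be centered and one-dependent, with bounded fourth moments. Put $\Xi=\sup_kk^{-4/5}|\xi_1+\dots+\xi_k|$. Then $E\Xi^4\le C\sum_kk^{2-16/5}\le C$. For all nonincreasing $\pi_k\ge0$ with sum at most $2$, summation by parts gives
$$
\Big|\sum_k\pi_k\xi_k\Big|\le\Xi\sum_k\pi_kk^{-1/5}\le C\,\Xi\,\pi_1^{1/5}. \tag{A18}
$$
The last step splits the sum at $k=1/\pi_1$.

*Step 2: Part (i).* Apply (A18) with $\xi_k=z_kz_k'-Ez_kz_k'$ and $\pi_k=\delta/\{n(\delta^2+\theta\mu_k)\}\le b/n$. With (A3), this gives
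$$
\delta\|B_n-B\|\le O_p(1)(b/T)^{1/5}+o_p(1)\qquad\text{uniformly in }b\le T.
$$
Since $\delta B\succeq\Omega/2$, (A5) proves the assertion about the weights. On $b\le K$, the coefficients of $U_n$ converge geometrically to $\theta^j$, which gives the assertion about $\mathrm{CV}$.

*Step 3: Part (ii).* Let $\bar b=\min(b,T)$. Step 2 and (A4) imply $\sup_\theta\bar b/\lambda_{\min}(B_n)=O_p(1)$. By (A1), (A3) and $\sum_k\mu_k^{-1}\le n^2$, we have $|U_n|^2\prec\bar b$ and $\|B_n^0\|\prec\bar b$. Then (A2) gives $\|B_{n+1}-B_n\|\prec\bar b/T+T^{-1/2}$. By (A5),
$$
\sup_\theta|\hat\omega_{n+1}-\hat\omega_n|\,(1+|U_n|)=o_p(1).
$$

*Step 4: Part (iii).* By (A1),
$$
e_{n+1}-e_n=\hat\omega_{n+1}'J_{n+2}-(1-k_{n+1,1})\hat\omega_{n+1}'U_n+(\hat\omega_{n+1}-\hat\omega_n)'U_n .
$$
The weights $(1-k_{n+1,1})k_{n,j}$ are nonincreasing in $j$, sum to at most $2$, and are bounded by $\delta+1/n$. By (A18), the middle term is $o_K$ on $b\ge K$. Hence $e_{n+1}-e_n=\hat\omega_{n_0}'J_{n+2}+o_K$ there. The centered sum of squares $\mathrm{CV}-L\bar e^2$ is the quadratic form in these increments that defines $V_1$. ∎

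**Lemma A4 (Wells).** Suppose $\omega_\circ$ has at least two positive coordinates. For each $\alpha>0$ there is $\beta>0$ such that
$$
\liminf_TP\big\{\min_\theta\mathrm{CV}(\theta)\le V_1(\omega_\circ)-\beta\big\}\ge1-\alpha .
$$

*Proof.* *Step 1: The limit at bandwidths of order $T$.* Take $n=n_0$ and $\delta=\gamma/n$. In the sine basis,
$$
U_n-J_{n+1}=\theta\sqrt{2/n}\sum_k\frac{(-1)^{k+1}\sin(\pi k/n)}{\delta^2+\theta\mu_k}\,z_k .
$$
Let $\xi_k$ be i.i.d. $N(0,\Omega)$, the limits in law of $(-1)^{k+1}z_k$. Then $(B_n/n,\,U_n/\sqrt n)$ converges in law, locally uniformly in $\gamma\ge0$, to
$$
\mathcal A(\gamma)=\sum_{k\ge1}\frac{\xi_k\xi_k'}{\gamma^2+\pi^2k^2},\qquad \mathcal U(\gamma)=\sqrt2\sum_{k\ge1}\frac{\pi k\,\xi_k}{\gamma^2+\pi^2k^2}.
$$
Indeed, each term converges. On compact sets, the coefficients of the two series and their first two derivatives are $O(k^{-2})$ and $O(k^{-1})$ respectively, uniformly in $n$. This controls the tails.

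Consequently $\hat\omega_{n}$ and $\bar e/\sqrt n$ converge jointly to
$$
\tilde\omega(\gamma)=w(\mathcal A(\gamma)),\qquad \mathcal E(\gamma)=\tilde\omega(\gamma)'\mathcal U(\gamma).
$$
The limit is independent of $V_1$, because the $z_k$ use only $J_2,\dots,J_{n_0}$.

We claim that almost surely there is a compact interval $I\subset(0,\infty)$ such that
$$
\mathcal E\text{ has strictly opposite signs at the endpoints of }I,\qquad \max_IV_1(\tilde\omega(\gamma))<V_1(\omega_\circ). \tag{A19}
$$
Given the claim, choose $K_0$ and $\beta$ so that, with probability at least $1-\alpha$, such an interval lies in $(1/K_0,K_0)$ and the gap in (A19) exceeds $2\beta$. This event is open, so the portmanteau theorem transfers it to large $T$. The continuous function $\bar e$ then vanishes somewhere in $I$, and Lemma A3(iii) proves the lemma.

*Step 2: An improving direction.* To prove (A19), condition on $V_1$. Let $d$ move one unit of weight between two positive coordinates of $\omega_\circ$. Then $d'\Omega\omega_\circ=0$. The derivative $d'\nabla V_1(\omega_\circ)$ is a nonzero polynomial in the $\tilde z_k$, so it is almost surely nonzero. Choose the sign of $d$ to make it negative.

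Choose a symmetric $Q_0$ with $Q_0\omega_\circ=-\Omega d$. For symmetric $Q$ with $\|Q-Q_0\|<\epsilon$,
$$
(\Omega+tQ)(\omega_\circ+td)=\Omega\omega_\circ+O(t\epsilon+t^2).
$$
Also $(\omega-\omega_\circ-td)'\Omega\omega_\circ\ge0$ for every $\omega\in\Delta$. For small $t>0$, (A5) therefore gives
$$
w(\Omega+tQ)=\omega_\circ+td+O(t\epsilon+t^2).
$$
Thus there are $\epsilon,t_0>0$ such that
$$
V_1(w(\Omega+tQ))<V_1(\omega_\circ)\qquad\text{whenever }\|Q-Q_0\|<\epsilon,\ 0<t<t_0. \tag{A20}
$$

*Step 3: Many scales.* Set $\gamma=Re^\tau$ and define
$$
Q_R(\tau)=\sqrt\gamma\,(2\gamma\mathcal A(\gamma)-\Omega),\qquad Z_R(\tau)=\sqrt\gamma\,\mathcal U(\gamma).
$$
The mean of $Q_R$ is $O(\gamma^{-1/2})$. Apart from this mean, the two processes are
$$
\sum_k\gamma^{-1/2}\psi_1(k/\gamma)(\xi_k\xi_k'-\Omega)\qquad\text{and}\qquad\sum_k\gamma^{-1/2}\psi_2(k/\gamma)\xi_k,
$$
where $\psi_1(x)=2/(1+\pi^2x^2)$ and $\psi_2(x)=\sqrt2\pi x/(1+\pi^2x^2)$.

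As $R\to\infty$, the Lindeberg theorem gives Gaussian finite-dimensional limits. The $\tau$-derivatives have bounded second moments, which gives tightness. The limits $Q$ and $Z$ are continuous. They are independent because $\xi_k\xi_k'$ and $\xi_k$ are uncorrelated. They are stationary, with covariances at lag $\tau$ proportional to $\int_0^\infty e^{-\tau/2}\psi_i(x)\psi_i(xe^{-\tau})\,dx$. These covariances tend to zero, so $(Q,Z)$ is mixing.

The matrix $Q(0)$ has full support among symmetric matrices. For $\tau_0>0$, the pair $(\omega_\circ'Z(0),\omega_\circ'Z(\tau_0))$ is nondegenerate. For small $\tau_0$, the open event
$$
\sup_{[0,\tau_0]}\|Q-Q_0\|<\epsilon,\qquad \omega_\circ'Z(0)<0<\omega_\circ'Z(\tau_0)
$$
therefore has positive probability. By mixing, one of its first $m$ integer translates occurs with probability tending to one as $m\to\infty$.

Finally, $\tilde\omega(\gamma)=w(\Omega+\gamma^{-1/2}Q_R)$, and $\sqrt\gamma\,\mathcal E$ converges to $\omega_\circ'Z$ jointly with $Q_R$. Let $R\to\infty$ and then $m\to\infty$. The portmanteau theorem and (A20) give (A19) with probability one. ∎

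**Proof of Proposition 3.** On $K\le b\le T/K$, Lemma A3 gives $\hat\omega_n=\omega_\circ+o_K$. This proves the assertion about deterministic bandwidths. It also gives $\mathrm{CV}\ge V_1(\omega_\circ)-o_K$ on that range, so Lemma A4 proves (i).

On the event in (iii), Lemma A3(ii) and (iii) give $\mathrm{CV}(\hat\theta)\ge V_1(\omega_\circ)-o_K$. Lemma A4 then proves (iii).

On the event defining $p_L$, (A17) and Lemma A3(i) give $\min_{b\le K}\mathrm{CV}\ge V_1(\omega_\circ)-o_p(1)$ for each fixed $K$. By Lemma A4, $\liminf_TP(\hat b>K)\ge p_L$. Together with (i), this proves (ii). ∎

**Proof of Proposition 4.** We use the identity
$$
\frac1{\delta^2+\theta\mu}-\frac1\mu=\frac{\delta\,\varphi(\mu,\delta)}{\mu},\qquad \varphi(\mu,\delta)=\frac{\mu-\delta}{\delta^2+\theta\mu}.
$$

*Step 1: Positivity.* The ratio $\{V_\theta(\omega(\theta))-V_1(\omega_\circ)\}/\delta$ is a quadratic form in $(\tilde z_k)$. Its coefficients are bounded uniformly in $\theta$, because $\omega(\theta)=\omega_\circ+O(\delta)$. Evaluate it at $\tilde z_{L-1}=\mathbf 1$, with all other $\tilde z_k$ zero. The weights sum to one and $2\le\tilde\mu_{L-1}\le4$, so the value is at least $1/8$ for every $\theta$. The ratio is therefore positive for all $\theta$ on a neighborhood of this point, and $p_L>0$.

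*Step 2: Exchangeable donors.* Now $\omega(\theta)=\omega_\circ=\mathbf 1/N$. The event defining $p_L$ becomes
$$
\sum_k\frac{\varphi(\tilde\mu_k,\delta)}{\tilde\mu_k}(\omega_\circ'\tilde z_k)^2\ge0\qquad\text{for all }\delta\in(0,1].
$$
For $L\le3$, every $\tilde\mu_k$ is at least one, so $p_L=1$.

*Step 3: Ten folds.* From $1/\varphi=\mu/(\mu-\delta)-\delta$ we obtain three bounds on $0<\delta\le1$:

- $\varphi\ge\min(1,\mu-1)$ if $\mu>1$;
- $\varphi\ge-1/(\mu+2\sqrt\mu)$ if $\mu<1$;
- $\varphi\ge\mu-1$ if $\mu<1\le\mu+\sqrt\mu$.

With $\tilde\mu_k=2-2\cos(\pi k/10)$, these give $\varphi/\tilde\mu_k\ge c_k$, where
$$
(c_1,c_2,c_3,c_4)=(-14.2,\,-1.62,\,-0.214,\,0.276),\qquad c_k=1/\tilde\mu_k\ \ (k\ge5),\qquad \sum_{k\ge5}c_k>1.72 .
$$
The variance of $\omega_\circ'\tilde z_k$ increases with $k$, and the negative $c_k$ come first. Hence $p_{10}\ge P(\sum_kc_kZ_k^2\ge0)$ for independent standard normal $Z_k$.

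Write $(Z_1,Z_2)$ in polar coordinates with angle $\vartheta$, and put $q=14.2\cos^2\vartheta+1.62\sin^2\vartheta$. The squared radius is exponential with mean two, so
$$
p_{10}\ge1-E\prod_{k\ge3}(1+c_k/q)^{-1/2}.
$$
Since $(1+c_3/q)(1+c_4/q)\ge1$, we have $\prod_{k\ge3}(1+c_k/q)\ge1+1.72/q$. Also $E(q+1.72)^{-1}=(15.92\times3.34)^{-1/2}$. Jensen's inequality gives
$$
p_{10}\ge1-\Big(1-\frac{1.72}{\sqrt{15.92\times3.34}}\Big)^{1/2}>\frac18 .\qquad∎
$$

### A.4 Proofs for Section 5

**Proof of Proposition 6.** In both regimes, $\mathrm{CV}(0)$ converges in law to the almost surely positive variable $\mathcal C(0)$. With shared trends, Lemma A2 gives $\mathrm{CV}(1)=O_p(1)$, which proves the first claim.

With idiosyncratic trends, $\mathrm{CV}(1)/T\ge e_{n_0}(1)^2/T$. The right side converges in law to $\mathcal E(0)^2$ by Step 1 of Lemma A4, where the convergence used no condition on $\omega_\circ$. Condition on the $\xi_k$ up to their signs. Then $\tilde\omega(0)$ is fixed, and $\mathcal E(0)$ is a series with independent symmetric signs. Infinitely many of its coefficients are nonzero, because any $N$ of the $\xi_k$ span $\mathbb R^N$. Such a series has no atoms, so $\mathcal E(0)\ne0$ almost surely.

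Hence $\mathrm{CV}(1)/\{\sqrt T\,\mathrm{CV}(0)\}\to\infty$ in probability. The assertion about the weights follows from Lemma A3(i). ∎

**Proof of Proposition 5.** For (i), Step 1 of the proof of Proposition 2 gives
$$
\sqrt b\,\{\mathcal C(\theta)-\mathcal C(1)\}=2s\,\mathcal K(\theta)/\sqrt b+o_p(1)\qquad\text{as }b\to\infty.
$$
Choose $m$ large bandwidths from the union of the grids, with large successive ratios. The corresponding values of $\mathcal K/\sqrt b$ are asymptotically independent nondegenerate normal variables, independent of $s$. By Lemma A2, the limiting probability that $\theta=1$ does at least as well as all $m$ of them can be made arbitrarily close to $2^{-m}$. Now let $m\to\infty$.

For (ii), the coefficient bounds in Step 1 of Lemma A4 and (A5) show that $\bar e$ has Lipschitz constant $O_p(\sqrt T)$ in $\gamma$ on compact sets. The interval $I$ therefore contains a grid point at which $\bar e=o_p(1)$. So Lemma A4 holds for the grid minimum. The rest of the proof of Proposition 3 uses only lower bounds on $\mathrm{CV}$.

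Part (iii) follows from $P\{\mathrm{CV}(1)>\mathrm{CV}(0)\}\to1$, shown in the preceding proof. ∎
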